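\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\explain}{\Rightarrow}
\newcommand{\focus}{\mathrm{focus}}
\newcommand{\summarize}{\mathrm{summarize}}

\title{Expressibility of abductive forgetting: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Forgetting variables from the abductive explanations of a propositional formula
may leave a set of explanations that no formula has. Liberatore characterized
the expressible sets by two conditions, for disjoint hypotheses and
manifestations and with no minimality requirement. He proved that checking
either condition on the result of forgetting is $\Pi^p_3$-complete, and that so
is checking expressibility. This article gives a simpler proof of these
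results. The characterization follows from an explicit model. The three lower
bounds follow from one reduction, which has two kinds of clauses and two
manifestations.
\end{abstract}

\section{Introduction}
\label{section-introduction}

Abductive forgetting, introduced by Liberatore~\cite{Lib22}, restricts the
explanations of a propositional formula to a smaller alphabet. Its result is a
set of explanations. That set is expressible if some formula has precisely
those explanations.

\begin{example}
A selector connects a battery to a lamp or to a fan, never to both. The battery
and one position of the selector explain light. The battery and the other
position explain wind. Once the selector is forgotten, the battery explains
light and explains wind, but does not explain the two together. No
propositional formula behaves in this way.
\end{example}

The main result of~\cite{Lib22} has two parts. It concerns all explanations,
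minimal or not, over disjoint sets of hypotheses and manifestations.

\begin{itemize}
\item A set of explanations is expressible exactly when it meets two
conditions, the conjunctive condition and overreaching monotony.
\item Given a formula and the variables to remember, three questions about the
result of forgetting are $\Pi^p_3$-complete: whether it meets the first
condition, whether it meets the second, and whether it is expressible.
\end{itemize}

Both parts are proved here. The only external result used is the completeness
of quantified Boolean formulae (QBFs) for the levels of the polynomial
hierarchy.

The main simplification is in the lower bounds. The original proof has two
reductions, whose formulae have nine and eight components. Both represent each
outermost variable of the QBF by two hypotheses, one for each truth value, and
remember both. A set of remembered hypotheses may then be a total assignment, a
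partial one or a contradictory one. Further clauses are needed to keep the
partial assignments from violating the conditions by accident.

The proof below remembers the hypothesis for true and {\em forgets the
hypothesis for false}. Every set of remembered hypotheses is now a total
assignment. A true QBF translates into the set of all explanations, for which
there is nothing to check. A false QBF yields five explanations whose presence
or absence violates both conditions at once.

Section~\ref{section-definitions} contains the definitions,
Section~\ref{section-condition} the characterization and
Section~\ref{section-complexity} the complexity bounds.
Section~\ref{section-related} identifies the ideas that come from earlier work,
and Section~\ref{section-conclusions} closes with a comment on the number of
manifestations.

\section{Abductive forgetting}
\label{section-definitions}

The notions in this section are those of~\cite{Lib22}. All sets of variables
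are finite. An interpretation is identified with the set of variables it makes
true. Juxtaposition stands for union: $Ea$ is $E \cup \{a\}$. For a set or
conjunction of literals $B$, the clause $B \rightarrow m$ says that its body
$B$ implies its head $m$, and $B \rightarrow \bot$ says that the literals of
$B$ are not all true.

\begin{definition}
Let $I$ and $C$ be disjoint sets of variables, the hypotheses and the
manifestations. An {\em explanation} is a pair $E \explain M$ with $E \subseteq
I$ and $\emptyset \neq M \subseteq C$. A formula $F$ {\em supports} it if $F
\cup E$ has a model and all its models contain $M$. A set of explanations $S$
is {\em supported} by $F$ if its members are precisely the explanations that
$F$ supports.
\end{definition}

Thus a set is expressible when some formula supports it. The formula may
mention variables outside $I \cup C$.

\begin{definition}
Let $R$ be a set of variables, those to remember. An explanation $E \explain M$
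over hypotheses $I \cap R$ and manifestations $C \cap R$ belongs to
\begin{itemize}
\item $\summarize(F,R)$ if $F$ supports $H \explain M$ for some $H \subseteq I$
with $H \cap R = E$;
\item $\focus(F,R)$ if $F$ supports $H \explain MM'$ for some such $H$ and some
$M' \subseteq C \setminus R$.
\end{itemize}
\end{definition}

These two sets are equal: $M'$ may be empty, and a formula that supports $H
\explain MM'$ also supports $H \explain M$. Whatever is proved for
$\summarize(F,R)$ therefore holds for $\focus(F,R)$. Support of these sets is
always meant over $I \cap R$ and $C \cap R$.

\section{The two conditions}
\label{section-condition}

Liberatore's conditions on a set of explanations $S$ are the following. Here
$M_1$ and $M_2$ range over nonempty sets of manifestations, $m$ and $m'$ over
single manifestations.

\begin{definition}[Conjunctive condition]
For all $E$, $M_1$ and $M_2$, the explanation $E \explain M_1M_2$ is in $S$
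exactly when $E \explain M_1$ and $E \explain M_2$ both are.
\end{definition}

\begin{definition}[Overreaching monotony]
Whenever $E \subseteq E' \subseteq E''$ and $S$ contains $E \explain m$ and
$E'' \explain m'$, it also contains $E' \explain m$.
\end{definition}

\begin{theorem}
\label{characterization}
Let $S$ be a set of explanations over disjoint hypotheses $I$ and
manifestations $C$. Some formula supports $S$ if and only if $S$ meets both the
conjunctive condition and overreaching monotony.
\end{theorem}

\begin{proof}
Let a formula support $S$. The conjunctive condition holds because entailing
$M_1M_2$ means entailing $M_1$ and $M_2$. Overreaching monotony holds because
entailment of $m$ passes from $E$ up to $E'$, and consistency from $E''$ down
to $E'$.

Conversely, let $S$ meet both conditions. Write $S(E) = \{m \in C \mid E
\explain m \in S\}$. By the conjunctive condition, an explanation $E \explain
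M$ is in $S$ exactly when $M \subseteq S(E)$. Call $E \subseteq I$ {\em live}
if $S(E'') \neq \emptyset$ for some $E''$ with $E \subseteq E'' \subseteq I$.
Define
\[
G = \{B \rightarrow m \mid B \subseteq I,\ m \in S(B)\} \cup
    \{B \rightarrow \bot \mid B \subseteq I,\ B \mbox{ not live}\}.
\]
The claim is that $G$ also supports $E \explain M$ exactly when $M \subseteq
S(E)$.

If $E$ is not live, then $G \cup E$ is inconsistent and $S(E)$ is empty, so
both sides are false.

If $E$ is live, then $E \cup S(E)$ is a model of $G$. Indeed, a clause whose
body $B$ is true in it has $B \subseteq E$. Hence $B$ is live and the clause is
$B \rightarrow m$ with $m \in S(B)$. Overreaching monotony gives $m \in S(E)$.
This model shows that $G \cup E$ is consistent and entails no manifestation
outside $S(E)$. Those in $S(E)$ are entailed through the clauses $E \rightarrow
m$.
\end{proof}

\section{Complexity}
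\label{section-complexity}

The input consists of $F$, $I$, $C$ and $R$. The {\em three problems} ask
whether $\summarize(F,R)$ meets the conjunctive condition, whether it meets
overreaching monotony, and whether some formula supports it.

\subsection{Membership}

\begin{lemma}
\label{membership}
The three problems are in $\Pi^p_3$.
\end{lemma}

\begin{proof}
Deciding $E \explain M \in \summarize(F,R)$ is in $\Sigma^p_2$: guess $H$, then
test consistency and entailment with a satisfiability oracle. A violation of
either condition is found by guessing three explanations and asking which of
them are in $\summarize(F,R)$. The existence of a violation is therefore in
$\mathrm{NP}^{\Sigma^p_2} = \Sigma^p_3$. By Theorem~\ref{characterization}, so
is the absence of a supporting formula: also guess which condition fails.
\end{proof}

\subsection{Hardness}

The first step shows that forgetting can evaluate a quantifier prefix $\exists
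Y \forall Z$ at every assignment of the remaining variables $X$.

Let $X$, $Y$, $Z$ and $C$ be disjoint sets of variables. For each $m \in C$,
let $A_m$ be a formula over $X \cup Y \cup Z$ in disjunctive normal form (DNF).
Take a new variable $\bar v$ for each $v \in V = X \cup Y$. For a term $t$, let
$t^+$ result from replacing $\neg v$ with $\bar v$ for all $v \in V$; the
literals over $Z$ are unchanged. The manifestations are $C$, and the rest of
the instance is
\begin{align*}
F &= \{v \bar v \rightarrow \bot \mid v \in V\} \cup
     \{t^+ \rightarrow m \mid m \in C,\ t \mbox{ a term of } A_m\}, \\
I &= V \cup \{\bar v \mid v \in V\}, \\
R &= X \cup C.
\end{align*}

\begin{lemma}
\label{encoding}
For this instance, let $E \subseteq X$ and $\emptyset \neq M \subseteq C$. Then
$E \explain M$ is in $\summarize(F,R)$ if and only if
\begin{equation}
\label{test}
\exists Y' \subseteq Y \ \ \forall Z' \subseteq Z: \quad
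E \cup Y' \cup Z' \mbox{ satisfies } \bigwedge_{m \in M} A_m .
\end{equation}
\end{lemma}

\begin{proof}
Let $Y'$ witness~(\ref{test}), and put $H = E \cup Y' \cup \{\bar v \mid v \in
V \setminus (E \cup Y')\}$. Then $H \cap R = E$, and $H \cup C$ is a model of
$F \cup H$. Since $H$ contains one member of each pair $v,\bar v$, every model
of $F \cup H$ makes the other member false. Such a model agrees with $E \cup
Y'$ on $V$ and gives $t$ and $t^+$ the same value. For each $m \in M$ it
satisfies a term $t$ of $A_m$ by~(\ref{test}), hence $t^+$, hence $m$.
Therefore $F$ supports $H \explain M$.

Conversely, let $F$ support $H \explain M$ with $H \cap R = E$, and put $Y' = H
\cap Y$. Given $Z' \subseteq Z$ and $m \in M$, consider the interpretation
\[
N = H \cup Z' \cup (C \setminus \{m\}).
\]
It contains $H$ but not $m$, so it falsifies a clause of $F$. It satisfies all
clauses $v \bar v \rightarrow \bot$, because $F \cup H$ is consistent. It
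satisfies all clauses whose head is another manifestation. It must then falsify
$t^+ \rightarrow m$ for a term $t$ of $A_m$. Thus $t^+$ is true in $N$, and so
is $t$, since $\bar v \in N$ implies $v \notin N$. The restriction of $N$ to $X
\cup Y \cup Z$ is $E \cup Y' \cup Z'$, which therefore satisfies $A_m$.
\end{proof}

The second step chooses the formulae $A_m$.

\begin{lemma}
\label{hardness}
From a closed QBF $\forall X \exists Y \forall Z . A$ with $A$ in DNF, an
instance can be built in polynomial time such that $\summarize(F,R)$ meets both
conditions if the QBF is true, and neither if it is false.
\end{lemma}

\begin{proof}
By adding dummy variables, assume that some $a \in X$ and some $b \in Y$ do not
occur in $A$. Apply the construction above to $C = \{p,q\}$ and
\[
A_p = A \vee (\neg a \wedge b), \qquad A_q = A \vee \neg b .
\]

If the QBF is true, then~(\ref{test}) holds for all $E$ and $M$, because $A$
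implies $A_p$ and $A_q$. By Lemma~\ref{encoding}, $\summarize(F,R)$ contains
every explanation over $X$ and $C$. Both conditions hold trivially.

If the QBF is false, then $\exists Y \forall Z . A$ is false at some assignment
$E \subseteq X$. Since $a$ does not occur in $A$, one may take $a \notin E$,
and $\exists Y \forall Z . A$ is false at $Ea$ as well. Lemma~\ref{encoding}
gives the following table. Its middle column is the conjunction
in~(\ref{test}), simplified by substituting the value of $a$.
\[
\begin{array}{l|l|l}
\mbox{explanation} & \mbox{conjunction} & \mbox{in } \summarize(F,R) \\
\hline
E \explain p  & A \vee b      & \mbox{yes: make $b$ true} \\
E \explain q  & A \vee \neg b & \mbox{yes: make $b$ false} \\
E \explain pq & A             & \mbox{no} \\
Ea \explain p & A             & \mbox{no} \\
Ea \explain q & A \vee \neg b & \mbox{yes: make $b$ false}
\end{array}
\]
The first three rows violate the conjunctive condition. The first row and the
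last two violate overreaching monotony, with $E' = E'' = Ea$.
\end{proof}

\subsection{Complexity characterization}

\begin{theorem}
\label{complexity}
Given a propositional formula $F$, disjoint hypotheses $I$ and manifestations
$C$, and variables to remember $R$, each of the following is
$\Pi^p_3$-complete under polynomial-time many-one reductions:
\begin{itemize}
\item deciding whether $\summarize(F,R)$ meets the conjunctive condition;
\item deciding whether it meets overreaching monotony;
\item deciding whether some formula supports it.
\end{itemize}
Hardness holds even when there are two manifestations and $F$ is a set of
clauses of at most four literals each. The same is true of $\focus(F,R)$.
\end{theorem}

\begin{proof}
Membership is Lemma~\ref{membership}. Deciding the truth of $\forall X \exists
Y \forall Z . A$, where $A$ is a DNF with at most three literals per term, is
$\Pi^p_3$-complete~\cite{Sto76,Wra76}. Lemma~\ref{hardness} reduces it to the
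first two problems and, by Theorem~\ref{characterization}, to the third. The
resulting instance has manifestations $p$ and $q$ and clauses of at most four
literals. Finally, $\focus(F,R) = \summarize(F,R)$.
\end{proof}

\section{Related work}
\label{section-related}

Liberatore~\cite{Lib22} proved Theorem~\ref{characterization} and the three
completeness results of Theorem~\ref{complexity}. The necessity of the two
conditions is argued here as it is there, and Lemma~\ref{membership} is his
count of quantifiers phrased with an oracle. The two violations in the table
have the shape of his counterexamples to the two conditions.

His proof of sufficiency uses the same clauses $B \rightarrow m$, but adds $B
\rightarrow \bot$ only when an unwanted explanation has to be blocked. It then
relies on a lemma, proved by propagation, about the clauses that such a formula
entails. His conclusions observe that $B \rightarrow \bot$ is allowed whenever
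no superset of $B$ explains anything. The formula $G$ above takes all these
allowed clauses, and the model $E \cup S(E)$ replaces the lemma.

The same article realizes every set of explanations that is closed under
shrinking the manifestations as a result of forgetting. That construction has
one forgotten hypothesis for each explanation $E \explain M$, which excludes
the remembered hypotheses outside $E$. It serves the results on default logic,
which are not treated here. Lemma~\ref{encoding} can be seen as a succinct
counterpart: the size of its formula depends on a quantified description of the
set and not on the number of its members, which makes it usable in a reduction.

Eiter and Gottlob~\cite{EG95} proved that the existence of an explanation is
$\Sigma^p_2$-complete. Choosing existential values by pairs of mutually
exclusive hypotheses, and leaving universal ones to entailment, is the standard
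technique found there and in Liberatore's alternative proof~\cite{Lib07}.
Lemma~\ref{encoding} is this technique with one member of each pair over $X$
remembered.

Yang~\cite{Yan26} obtains $\Pi^p_3$-completeness for a different question:
whether a partial observation suffices to choose a Horn explanation that is
valid in all compatible contexts. That proof also isolates a realization lemma,
based on two atoms for each Boolean variable, before applying it to a QBF. It
does not concern the expressibility of forgetting.

\section{Conclusions}
\label{section-conclusions}

The three quantifiers of the complexity bound have separate sources. Entailment
gives the inner universal one. The forgotten hypotheses give the existential
one. The two conditions, which range over all sets of remembered hypotheses,
give the outer universal one. Lemma~\ref{encoding} handles the first two
sources, and only two dummy variables are needed for the third.

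Two manifestations are the fewest for which the conjunctive condition can fail.
The other two problems remain hard with a single manifestation $m$, as in the
second reduction of~\cite{Lib22}. This also follows from Lemma~\ref{encoding}.
Take dummy variables $a,c \in X$ and $A_m = A \vee \neg a \vee c$. A true QBF
again gives all explanations. If the QBF fails at $E$, chosen without $a$ and
$c$, then $E \explain m$ and $Eac \explain m$ are in the result of forgetting
while $Ea \explain m$ is not. Overreaching monotony is violated, and no formula
supports the result.

\begin{thebibliography}{Wra76}

\bibitem[EG95]{EG95}
T.~Eiter and G.~Gottlob.
\newblock The complexity of logic-based abduction.
\newblock {\em Journal of the ACM}, 42(1):3--42, 1995.

\bibitem[Lib07]{Lib07}
P.~Liberatore.
\newblock Raising a hardness result.
\newblock arXiv:0708.4170, 2007.

\bibitem[Lib22]{Lib22}
P.~Liberatore.
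\newblock Abductive forgetting.
\newblock arXiv:2209.12825, 2022.

\bibitem[Sto76]{Sto76}
L.~J. Stockmeyer.
\newblock The polynomial-time hierarchy.
\newblock {\em Theoretical Computer Science}, 3(1):1--22, 1976.

\bibitem[Wra76]{Wra76}
C.~Wrathall.
\newblock Complete sets and the polynomial-time hierarchy.
\newblock {\em Theoretical Computer Science}, 3(1):23--33, 1976.

\bibitem[Yan26]{Yan26}
Y.~Yang.
\newblock Choosing what to observe: higher-order obstructions in Horn
abduction.
\newblock arXiv:2610.32805, 2026.

\end{thebibliography}

\end{document}
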